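\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sset}{\mathbb{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\title{On Estimation without Regime Separation in Markov-Switching Models with Covariate-Dependent Transition Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In mixtures and in homogeneous hidden Markov models, regimes that are close to one another can be estimated only at slow rates. This paper shows that covariate-dependent transition probabilities can remove this loss. We consider a correctly specified, stable switching autoregression with $d$ regimes, multinomial logit transitions, and bounded, weakly exogenous covariates. The transition coefficients are restricted to a compact set on which a rank condition holds. For almost every true value of these coefficients (every value if $d=2$), the maximum-likelihood estimator of the outcome parameters is $\sqrt{T}$-consistent uniformly over a compact parameter space, including points at which some or all regimes coincide. This is the rate available when the regimes are observed. An analogous result holds for nonparametric regime densities that are bounded above and away from zero. By contrast, estimators that ignore the time ordering and the transition covariate, such as the mixture quasi-maximum-likelihood estimator, have worst-case error at least of order $T^{-1/(4d-2)}$. If the form of the transition function is left unrestricted, no estimator improves uniformly on $T^{-1/4}$.

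\bigskip
\noindent\textit{Key words and phrases}: Covariate-dependent transition probabilities; hidden Markov model; identifiability; maximum likelihood; minimax rate; mixture model; weak identification.
\end{abstract}

\section{Introduction}

Hidden regimes are known to be hard to estimate when they resemble one another. In a mixture of $d$ Gaussian distributions with unknown means, the minimax rate from $T$ observations is $T^{-1/(4d-2)}$ \citep{HK18,WY20}. Markov dependence does not remove the difficulty. In a two-state hidden Markov model (HMM) with finitely many outcomes, regime distributions at distance $\delta$ can be estimated only to within order $\delta^{-2}T^{-1/2}$, which is as large as $\delta$ itself when $\delta=T^{-1/6}$ \citep{AGN23a}. Separation also enters the nonparametric rates of \citet{AGN23b} and the recent maximum-likelihood (ML) bounds of \citet{Pham26} for several states. The same singularity makes tests for the number of regimes non-standard, with local alternatives that may shrink as slowly as $T^{-1/8}$ \citep{CW07,KS18}.

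This paper shows that a widely used class of regime-switching models behaves differently. In the models of \citet{DLW94} and \citet{Filardo94}, the transition probabilities are logistic functions of an observed covariate. We prove that the ordinary ML estimator of the regime-specific intercepts, slopes, autoregressive coefficients and scales satisfies
\[
\Pr\{\text{estimation error}\geq rT^{-1/2}\}\leq Ce^{-cr^{2}},
\]
with constants that do not depend on how close the regimes are. The regimes may even coincide, so that the information matrix is singular and the transition coefficients are unidentified. Hiding the regimes therefore costs only a constant factor. For nonparametric regime densities bounded above and away from zero, we likewise obtain the entropy rate that applies when regimes are observed.

These results assume correct specification, compact parameter sets, stable autoregressions, and bounded covariates that carry no information about past regimes beyond that in the observed history. Every admissible value of the transition coefficients must satisfy a rank condition, which in particular rules out constant transition probabilities. With two regimes nothing more is needed, and the probit link is covered too. With more regimes, a null set of true coefficient values is excluded.

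The question is prompted by \citet{PPS25}. They show that, in the absence of lagged responses, the outcome parameters of such a model are estimated consistently by quasi-maximum likelihood (QML) in a mixture model that treats the regimes as independent. They propose this as a simpler route that preserves accuracy. Our results measure what it gives up. Over the same family of Gaussian processes, ML has worst-case error of order $T^{-1/2}$, while every estimator based on the unordered responses and regressors has worst-case error at least of order $T^{-1/(4d-2)}$. We also show that the gain relies on the parametric form of the transition function.

In related work, \citet{AP15} and \citet{PPS22} study ML estimation with covariate-dependent transitions at a fixed parameter value; asymptotic normality in the latter paper requires identification and a nonsingular limiting Hessian. Rates for mixtures with softmax weights are likewise derived at a fixed parameter with distinct components \citep{NNH23}. \citet{DGL16} obtain nonparametric rates for homogeneous HMMs with linearly independent regime densities. Three earlier ideas underlie our approach. Components can be recovered linearly when mixing weights vary in a known way \citep{MS12}, although unknown variation yields only partial identification \citep{HKS14}. Nonlinearity of a link can identify misclassification probabilities \citep{HAS98}. Finally, a parameter whose vanishing destroys identification of another parameter can itself remain $\sqrt{T}$-estimable \citep{AC12}. The main new ingredient is a global Lipschitz inequality that recovers all regime distributions from the one-step predictive distribution, without knowledge of the filter and without any separation between them.

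Section~\ref{sec:main} sets out the model and contains the results and their proofs. Section~\ref{sec:num} gives numerical illustrations, and Section~\ref{sec:concl} concludes.

\section{Framework, Results and Discussion}\label{sec:main}

\subsection{DGP and Model}

In period $t\geq1$, the data-generating process (DGP) produces covariates $V_t=(Z_{t-1},W_t)$, then a hidden regime $S_t\in\Sset:=\{1,\dots,d\}$, $d\geq2$, and then a response $Y_t$. The value $Y_0$ is fixed, and $S_0$ has an arbitrary distribution $\xi_0$. Put $X_t:=(W_t,Y_{t-1})$, and let $\F_t$ be generated by $(V_i,Y_i)_{i\leq t}$. Distributions on $\Sset$ are written as row vectors. We assume the following.

\begin{enumerate}
\item Given $\F_{t-1}$ and $(S_0,\dots,S_{t-1})$, the vector $V_t$ has a density on a compact rectangle $\Z\times\W$. This density lies between two fixed positive constants and does not depend on the regimes. It is unknown, and may vary with $t$ and with the observed past.

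\item Given these variables and $V_t$, the distribution of $S_t$ is row $S_{t-1}$ of a matrix $Q_\beta(Z_{t-1})$. Here $\beta=(b_1,\dots,b_d)$ belongs to a compact set $\B\subset\R^{dp}$, and row $s$ of $Q_\beta(z)$ is $\Gamma(b_s;z)$. The link $\Gamma$ is known and has positive entries. It and its first two derivatives in $b$ are continuous in $(b,z)$. For each permutation $\tau$ of $\Sset$, there is an invertible linear map $b\mapsto b^\tau$ such that $\Gamma_{\tau(j)}(b^\tau;\cdot)=\Gamma_j(b;\cdot)$ for all $j$.

\item Every $\beta\in\B$ is \emph{relevant}, meaning that the functions
\begin{equation}\label{basis}
1,\qquad \Gamma_j(b_s;\cdot),\quad s\in\Sset,\ j<d,
\end{equation}
are linearly independent on $\Z$.

\item Given all preceding variables, including $S_t$, the response has density $g(\cdot|X_t;\theta_{S_t})$, where $\theta=(\theta_1,\dots,\theta_d)\in\Theta^d$. One of two cases holds.
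\begin{enumerate}
\item[(P)] The parameter $\theta_s=(\mu_s,\gamma_s,\phi_s,\sigma_s)$ lies in a compact rectangle $\Theta\subset\R^2\times(-1,1)\times(0,\infty)$, with the Euclidean norm, and
\[
Y_t=\mu_{S_t}+\gamma_{S_t}W_t+\phi_{S_t}Y_{t-1}+\sigma_{S_t}U_t .
\]
The noise $U_t$ is independent of all preceding variables. It has mean zero, variance one, and $\E e^{a|U_t|}<\infty$ for some $a>0$. Its density $f$ is known, positive and continuously differentiable, and $f'/f$ grows at most polynomially.
\item[(N)] Responses lie in $[0,1]$, and $\theta_s$ is the conditional density itself. The set $\Theta$ is a class of conditional densities with values in $[K_0^{-1},K_0]$, equipped with the norm of $L^2(dx\,dy)$.
\end{enumerate}
\end{enumerate}

The leading example of a link is the multinomial logit,
\begin{equation}\label{logit}
\Gamma_j(b;z)=\frac{e^{\alpha_j+\lambda_jz}}{\sum_{i\in\Sset}e^{\alpha_i+\lambda_iz}},\qquad b=(\alpha_j,\lambda_j)_{j<d},\quad \alpha_d=\lambda_d=0 .
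\end{equation}

\paragraph{Key aspects of the set-up:}
First, the $\theta_s$ need not be separated or even distinct. Second, the lagged response is a regressor, a case in which mixture QML is generally inconsistent \citep{CS12}. Third, stationarity is not assumed, and past responses may feed back into the covariates. Fourth, Assumption~3 plays the role of a rank condition for instruments. It requires the covariate to move the rows of the transition matrix, and to move different rows differently.

Some further notation is needed. For $d$-tuples $m,m'$ of elements of a normed space, let
\[
\delta(m):=\max_{i,j}\|m_i-m_j\|,\qquad D(m,m'):=\min_\tau\max_j\|m_j-m'_{\tau(j)}\|,
\]
where $\tau$ ranges over permutations. Thus $\delta(\theta)$ is the spread of the regimes, and $D$ is the estimation error up to relabeling. A \emph{rearrangement} is a map $\mathcal{R}$ of the form $(\mathcal{R}\beta)_{r(s)}=b_s^{\tau_s}$, where $r,\tau_1,\dots,\tau_d$ are permutations. It reorders the rows of $Q_\beta$ and the entries within each row. The finite set of rearrangements of $\beta$ is denoted by $[\beta]$.

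A relevant $\beta$ is called \emph{identified} if the following hold for every nonconstant $m\in\R^d$.
\begin{enumerate}
\item[(I1)] If $\xi Q_\beta(\cdot)m=\xi'Q_{\beta'}(\cdot)m'$ on $\Z$, where $\xi,\xi'$ are probability vectors, $\xi$ has positive entries, $\beta'$ is relevant and $m'\in\R^d$, then $\beta'\in[\beta]$.
\item[(I2)] The function $\sum_s v_s^\top\nabla_b\{\Gamma(b_s;\cdot)m\}$ belongs to the span of (\ref{basis}) only if $v_1=\dots=v_d=0$.
\end{enumerate}
These conditions concern the link alone and are verified in Section~\ref{sec:id}.

Throughout, $c$ and $C$ are positive constants whose values may change. They may depend on the fixed sets, functions and bounds above, on $Y_0$, and on a reference point $\beta_*$. They never depend on $T$ or on $\theta$. We write $q>0$ for a lower bound on the entries of $Q_\beta(z)$ over $\B\times\Z$.

\subsection{ML Estimation}

The predictive density $p_t$ of $Y_t$ and the filter $\xi_t$ are given by
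\begin{equation}\label{filter}
\begin{gathered}
\bar\xi_t=\xi_{t-1}Q_\beta(Z_{t-1}),\qquad p_t(y)=\sum_s\bar\xi_t(s)g(y|X_t;\theta_s),\\
\xi_t(s)=\bar\xi_t(s)g(Y_t|X_t;\theta_s)/p_t(Y_t).
\end{gathered}
\end{equation}
The log-likelihood is $\ell_T(\theta,\beta):=\sum_{t=1}^T\ln p_t(Y_t)$. The researcher may start the recursion from any distribution. Since $\bar\xi_1(s)\in[q,1]$, this choice changes $\ell_T$ by at most $\ln(1/q)$.

The filter $\xi_{t-1}$ does not involve $Z_{t-1}$. Hence, for a fixed history and a fixed $W_t$, the predictive density has the form $z\mapsto\xi Q_\beta(z)m$, where $m$ is the column of regime densities. The first theorem shows that $m$ is a Lipschitz function of this curve.

\begin{theorem}\label{th:ineq}
Let Assumptions~2 and~3 hold, let $\beta_*\in\B$ be identified, and let $\kappa>0$. There exist a neighborhood $\N$ of $\beta_*$ in $\B$, a constant $c>0$ and, for each $\beta'\in\B$, a permutation $\tau$, such that
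\begin{equation}\label{key}
\begin{split}
\int_\Z\big\|\xi Q_\beta(z)m&-\xi'Q_{\beta'}(z)m'\big\|\,dz\\
&\geq c\Big\{\max_j\|m_j-m'_{\tau(j)}\|+\delta(m)\dist(\beta',[\beta])\Big\}.
\end{split}
\end{equation}
The inequality holds for all $\beta\in\N$, all probability vectors $\xi,\xi'$ with $\min_s\xi(s)\geq\kappa$, and all $d$-tuples $m,m'$ in any real normed space.
\end{theorem}

\begin{proof}
Write $F:=\xi Q_\beta(\cdot)m$ and $F':=\xi'Q_{\beta'}(\cdot)m'$, and let $\Delta$ be the left side of (\ref{key}).

\emph{Step 1: normalization.} The Gram matrix of (\ref{basis}) has a uniformly bounded inverse on $\B$. Each coefficient of a vector-valued linear combination of these functions is therefore the integral of that combination against a uniformly bounded function. In particular, its norm is at most $C$ times the $L^1$ norm of the combination. Apply this to
\[
F'-m_d=(m'_d-m_d)+\sum_s\sum_{j<d}\xi'(s)(m'_j-m'_d)\Gamma_j(b'_s;\cdot),
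\]
whose $L^1$ norm is at most $\Delta+C\delta(m)$, and sum the coefficients over $s$. This gives
\begin{equation}\label{crude}
\max_{i,j}\|m_i-m'_j\|\leq C\{\Delta+\delta(m)\}.
\end{equation}
Let $\epsilon_0\in(0,1)$ be a constant to be fixed in Step~3. If $\Delta\geq\epsilon_0\delta(m)$, then (\ref{crude}) and the boundedness of $\B$ give (\ref{key}) for every $\tau$. Otherwise, translate and rescale $m$ and $m'$ together so that $m_d=0$ and $\delta(m)=1$. Then $\Delta<\epsilon_0$, and $m'$ is bounded by (\ref{crude}).

\emph{Step 2: the transition coefficients.} We claim that, for a sufficiently small $\N$,
\begin{equation}\label{betabound}
\dist(\beta',[\beta])\leq C\Delta .
\end{equation}
Applying a norm-one linear functional that attains $\delta(m)$ does not increase $\Delta$, so we may take $m$ and $m'$ to be real in this step. If the claim fails, there is a sequence of configurations along which $\beta\to\beta_*$ and $\Delta/\dist(\beta',[\beta])\to0$. Pass to a subsequence on which $\beta',\xi,\xi',m,m'$ converge. In the limit, $F=F'$, $\xi$ has positive entries, and $m$ is nonconstant. By (I1), the limit of $\beta'$ is $\mathcal{R}\beta_*$ for some rearrangement $\mathcal{R}=(r,\tau_1,\dots,\tau_d)$.

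Along the sequence, write $\beta'=\mathcal{R}(\beta+v)$. Then $v\to0$, $\Delta/|v|\to0$, and
\begin{equation}\label{Fprime}
F'=\sum_s\Gamma(b_s+v_s;\cdot)w_s,\qquad w_s:=\xi'(r(s))\,(m'_{\tau_s(j)})_{j\in\Sset}.
\end{equation}
Comparing coefficients in the limiting identity $F=F'$ shows that $w_s-\xi(s)m$ converges to a constant vector.

Let $\Pi_\beta$ denote the residual from orthogonal projection on the span of (\ref{basis}). As an operator on $L^1(\Z)$, it is bounded and continuous in $\beta$. It annihilates $F$ and $\sum_s\Gamma(b_s;\cdot)w_s$. A Taylor expansion thus gives
\[
\Pi_\beta(F'-F)=\Pi_\beta\sum_sv_s^\top\nabla_b\{\Gamma(b_s;\cdot)w_s\}+O(|v|^2).
\]
Divide by $|v|$ and let $v/|v|$ converge to a unit vector $u$. The entries of $\Gamma$ sum to one, so adding a constant vector to $w_s$ does not affect the gradient. In the limit,
\[
\Pi_{\beta_*}\sum_s\xi(s)u_s^\top\nabla_b\{\Gamma(b_{*s};\cdot)m\}=0,
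\]
which contradicts (I2). This proves (\ref{betabound}).

\emph{Step 3: the regime parameters.} By relevance, the $d^2$ entries of $Q_{\beta_*}$ are distinct functions. Different rearrangements therefore send $\beta_*$ to different points. For each $\beta'$, choose a rearrangement $\mathcal{R}=(r,\tau_1,\dots,\tau_d)$ minimizing $|\beta'-\mathcal{R}\beta_*|$, and set $\tau:=\tau_1$. This choice depends on $\beta'$ alone. If $\epsilon_0$ and $\N$ are small enough, (\ref{betabound}) implies that $|\beta'-\mathcal{R}\beta|\leq C\Delta$ for this same $\mathcal{R}$.

Setting $v=0$ in (\ref{Fprime}) now changes $F'$ by $O(\Delta)$. Comparing coefficients as in Step~1, we obtain, for all $s,i,j$,
\begin{equation}\label{coef}
\xi'(r(s))\,(m'_{\tau_s(i)}-m'_{\tau_s(j)})=\xi(s)(m_i-m_j)+O(\Delta).
\end{equation}
Taking norms and maximizing over $i,j$ yields $\xi'(r(s))\delta(m')=\xi(s)+O(\Delta)$. Summing over $s$ gives $\delta(m')=1+O(\Delta)$, and hence $\xi'(r(s))=\xi(s)+O(\Delta)$. As $\xi(s)\geq\kappa$ and $m_d=0$, equation (\ref{coef}) becomes
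\[
m'_{\tau_s(i)}=m_i+m'_{\tau_s(d)}+O(\Delta).
\]
Averaging over $i$ shows that $m'_{\tau_s(d)}=e+O(\Delta)$, where $e:=d^{-1}\sum_i(m'_i-m_i)$ does not depend on $s$. Substitution in (\ref{Fprime}) gives $F'=F+e+O(\Delta)$, so $e=O(\Delta)$. Thus $m'_{\tau(i)}=m_i+O(\Delta)$ for every $i$. Together with (\ref{betabound}), this proves (\ref{key}).
\end{proof}

We next turn (\ref{key}) into a bound on likelihood ratios. Let $(\theta,\beta)$ be the true parameter and $(\theta',\beta')$ another one. Primes mark quantities computed under the latter, with the same covariate mechanism and the same initial distribution $\xi_0$. Put
\[
\Lambda:=\prod_{t=1}^T\frac{p'_t(Y_t)}{p_t(Y_t)},\qquad
\rho(\theta',\beta'):=D(\theta,\theta')+\delta(\theta)\dist(\beta',[\beta]).
\]
By Assumption~1, $\Lambda$ is the likelihood ratio of the entire observed sample.

\begin{lemma}\label{lem:aff}
Under Assumptions~1--4, every identified $\beta_*\in\B$ has a neighborhood $\N$ in $\B$ such that
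\[
\E\Lambda^{1/4}\leq C\exp\{-cT\rho(\theta',\beta')^2\}
\]
for all $T\geq1$, $\theta,\theta'\in\Theta^d$, $\beta\in\N$ and $\beta'\in\B$.
\end{lemma}

\begin{proof}
Let $N$ count the dates $2\leq t\leq T$ with $|Y_{t-2}|\leq K$. In case (P), stability gives $\sum_{t\leq T}|Y_t|\leq C(T+\sum_{t\leq T}|U_t|)$. By the exponential moment condition, $K\geq1$ can be chosen so that $N\geq T/2-1$ with probability at least $1-e^{-T}$. In case (N), $N=T-1$.

Define the conditional squared Hellinger distance
\[
h_t:=\E\Big[\tfrac12\int\big(\sqrt{p_t}-\sqrt{p'_t}\big)^2dy\,\Big|\,\F_{t-1}\Big]\in[0,1).
\]
Consider the event $\{|Y_{t-2}|\leq K,\ Y_{t-1}\in[0,1]\}$. On it, the densities $g(Y_{t-1}|X_{t-1};\theta_s)$ lie between two positive constants. By (\ref{filter}), all entries of $\xi_{t-1}$ then exceed a constant $\kappa>0$. We use Theorem~\ref{th:ineq} with this $\kappa$.

For $x=(w,y)\in\W\times[0,1]$, define $m_s(x)$ as follows. In case (N), it is $g(\cdot|x;\theta_s)\in L^2[0,1]$. In case (P), it is the vector of the first two moments of $g(\cdot|x;\theta_s)$. In either case,
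\[
\|\bar\xi_tm(X_t)-\bar\xi'_tm'(X_t)\|^2\leq C\int\big(\sqrt{p_t}-\sqrt{p'_t}\big)^2dy .
\]
This follows from boundedness of the densities in case (N), and from the Cauchy--Schwarz inequality and bounded fourth moments in case (P). Let $\Psi(x)$ be the expression in braces in (\ref{key}), evaluated at $m(x)$ and $m'(x)$. Assumption~1 and Theorem~\ref{th:ineq} show that, on the above event,
\[
h_t\geq c\int_\W\Psi(w,Y_{t-1})^2dw .
\]

In both cases, $\int\|m_i(x)-m'_j(x)\|^2dx\geq c\|\theta_i-\theta'_j\|^2$, and likewise without the primes. In case (P), this holds because $1,w,y$ are linearly independent and the scales are bounded away from zero. Since $\tau$ does not depend on $x$, it follows that $\int\Psi^2dx\geq c\rho^2$. When $|Y_{t-2}|\leq K$, the density of $Y_{t-1}$ given $\F_{t-2}$ is bounded below on $[0,1]$. Therefore
\begin{equation}\label{hlower}
\E[h_t|\F_{t-2}]\geq c\rho^2\,1\{|Y_{t-2}|\leq K\}.
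\end{equation}

Let $\zeta_t>0$ be adapted to some filtration, with one-step conditional means $\bar\zeta_t$. Then $\prod_t(\zeta_t/\bar\zeta_t)$ has mean one, so the Cauchy--Schwarz inequality gives $\E\prod_t\zeta_t^{1/2}\leq(\E\prod_t\bar\zeta_t)^{1/2}$. Apply this first to $\zeta_t=\{p'_t(Y_t)/p_t(Y_t)\}^{1/2}$, for which $\bar\zeta_t=1-h_t$. Apply it again to $\zeta_t=(1-h_t)^2\leq1-h_t$, $t\geq2$, with the filtration $(\F_{t-1})$. Using (\ref{hlower}),
\[
\E\Lambda^{1/4}\leq\Big(\E\prod_{t=2}^T(1-h_t)\Big)^{1/2}\leq\big(\E e^{-c\rho^2N}\big)^{1/4}.
\]
The result follows from the bound on $N$, since $\rho$ is bounded.
\end{proof}

In case (P), let $(\hat\theta_T,\hat\beta_T)$ maximize $\ell_T$ over $\Theta^d\times\B$ to within one unit. The following is the main theorem.

\begin{theorem}\label{th:ml}
Let Assumptions~1--4 hold in case (P). Every identified $\beta_*\in\B$ has a neighborhood $\N$ in $\B$ such that, for all $T\geq1$ and $r\geq0$,
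\[
\sup_{\theta\in\Theta^d,\ \beta\in\N}\Pr\Big\{D(\hat\theta_T,\theta)+\delta(\theta)\dist(\hat\beta_T,[\beta])\geq\frac{r}{\sqrt T}\Big\}\leq Ce^{-cr^2}.
\]
In particular, $\E D(\hat\theta_T,\theta)\leq CT^{-1/2}$ uniformly over $\Theta^d\times\N$.
\end{theorem}

\begin{proof}
We use the likelihood-ratio method of \citet{IH81}, in coordinates adapted to $\delta(\theta)$. Relevance is an open condition. We may therefore enlarge $\Theta$ and $\B$ slightly, and use Lemma~\ref{lem:aff} and the bounds below on the enlarged sets.

\emph{Step 1: the scores.} We show that, for every $n\geq2$,
\begin{equation}\label{scores}
\begin{split}
\big(\E'|\nabla_{\theta'}\ln\Lambda|^n\big)^{1/n}&\leq C_n\sqrt T,\\
\big(\E'|\nabla_{\beta'}\ln\Lambda|^n\big)^{1/n}&\leq C_n\sqrt T\,\delta(\theta').
\end{split}
\end{equation}
By stability, every moment of $Y_t$ is bounded uniformly in $t$ and the parameters. The score for $\theta'$ is the conditional expectation, given the observations, of the score with observed regimes. The latter is a martingale whose increments have bounded moments. Jensen's and Burkholder's inequalities give the first bound.

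For the second, let a dot denote differentiation in one coordinate of $\beta'$, and put $x_t(s):=\ln\bar\xi'_t(s)$. By (\ref{filter}), up to a term that does not depend on $j$,
\[
\dot x_{t+1}(j)=\sum_i\frac{\xi'_t(i)Q_{ij}}{\bar\xi'_{t+1}(j)}\Big\{\dot x_t(i)+\frac{\dot Q_{ij}}{Q_{ij}}\Big\},\qquad Q:=Q_{\beta'}(Z_t).
\]
For each $j$, the weights in this sum add to one and are at least $q\xi'_t(i)$. As in the usual proof of filter forgetting \citep[cf.][]{DMR04}, it follows that $\delta(\dot x_{t+1})\leq(1-q)\delta(\dot x_t)+C$. Hence $\delta(\dot x_t)\leq C$ for all $t$.

Because $\sum_s\bar\xi'_t(s)\dot x_t(s)=0$, the derivative of $\ln p'_t(Y_t)$ equals
\[
\sum_s\{\xi'_t(s)-\bar\xi'_t(s)\}\dot x_t(s).
\]
This is a martingale difference under the primed law. Moreover, Bayes' formula and the mean value theorem give
\begin{equation}\label{update}
\|\xi'_t-\bar\xi'_t\|_1\leq2\max_{i,j}\ln\frac{g(Y_t|X_t;\theta'_i)}{g(Y_t|X_t;\theta'_j)}
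\leq C\delta(\theta')(1+|Y_t|+|Y_{t-1}|)^C .
\end{equation}
Burkholder's inequality completes the proof of (\ref{scores}).

\emph{Step 2: a maximal inequality.} Put $J:=\sqrt T\rho(\theta',\beta')$ and $\omega:=\max\{1,\sqrt T\delta(\theta)\}$. Use the coordinates $(\sqrt T\theta',\omega\beta')\in\R^k$, where $k=d(4+p)$. Cover the original parameter space by the cubes of a grid in these coordinates. The mesh is a constant, small enough for the cubes to lie in the enlarged space.

Three facts hold uniformly in $T$ and $\theta$. First, $J$ varies by at most $C$ on each cube. Second, at most $C(1+r)^k$ cubes meet $\{J\leq r\}$. Indeed, on this set, $\sqrt T\theta'$ is within $Cr$ of one of $d!$ points. If $\omega>1$, then $\omega\beta'$ is within $r$ of the finite set $\omega[\beta]$; if $\omega=1$, it lies in a fixed bounded set. Third, $\delta(\theta')\leq\delta(\theta)+2D(\theta,\theta')$. By (\ref{scores}), the gradient $H$ of $\ln\Lambda$ in the new coordinates therefore satisfies $(\E'|H|^n)^{1/n}\leq C_n(1+J)$.

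Let $n=k+1$. On a cube $A$, Sobolev's inequality states that $\sup_A|\psi|^n\leq C\int_A(|\psi|^n+|\nabla\psi|^n)$ for continuously differentiable $\psi$. Taking $\psi=\Lambda^{1/(2n)}$ and using H\"older's inequality,
\begin{align*}
\E\sup_A\Lambda^{1/2}&\leq C\int_A\E\big[\Lambda^{1/2}(1+|H|)^n\big]\\
&\leq C\int_A\big(\E\Lambda^{1/4}\big)^{2/3}\big(\E'(1+|H|)^{3n}\big)^{1/3}
\leq C\int_Ae^{-cJ^2}(1+J)^n .
\end{align*}
Sum over the cubes that meet $\{J\geq r\}$. By the first two facts,
\begin{equation}\label{maximal}
\E\sup_{J\geq r}\Lambda^{1/2}\leq Ce^{-cr^2},\qquad r\geq0 .
\end{equation}
At the ML estimator, $\Lambda\geq q^2/e$, whatever initial distribution is used to compute $\ell_T$. The theorem follows from (\ref{maximal}) and Markov's inequality.
\end{proof}

The same bound controls likelihood-ratio tests. For a nonempty closed set $\Theta_0\subset\Theta^d$, let
\[
LR_T:=2\Big\{\sup_{\Theta^d\times\B}\ell_T-\sup_{\Theta_0\times\B}\ell_T\Big\}.
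\]

\begin{corollary}\label{cor:lr}
Under the conditions of Theorem~\ref{th:ml}, the following hold for all $\beta\in\N$ and $x\geq0$. If $\theta\in\Theta_0$, then $\Pr(LR_T>x)\leq Ce^{-x/4}$. If $D(\theta,\theta')\geq r/\sqrt T$ for every $\theta'\in\Theta_0$, then $\Pr(LR_T\leq x)\leq Ce^{x/4-cr^2}$.
\end{corollary}

\begin{proof}
In the first case, $LR_T\leq2\ln\sup\Lambda+C$. In the second, $LR_T\geq-2\ln\sup_{J\geq r}\Lambda-C$. Apply (\ref{maximal}) and Markov's inequality.
\end{proof}

In particular, take $\Theta_0=\{\theta:\theta_1=\dots=\theta_d\}$. The statistic for testing one regime against $d$ regimes is then uniformly bounded in probability under the null hypothesis, and it detects alternatives with $\beta\in\N$ and $\sqrt T\delta(\theta)\to\infty$. The corollary does not supply explicit critical values.

The intuition is as follows. If $\beta$ were known, a signed average of predictive densities over values of the covariate would reproduce the density of any chosen regime, whatever the filter. Estimating $\beta$ is difficult when the regimes are similar: the error bound in Theorem~\ref{th:ml} is of order $1/\{\delta(\theta)\sqrt T\}$. However, an error in $\beta$ only moves weight between densities that differ by order $\delta(\theta)$. The two factors of $\delta(\theta)$ cancel.

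This reasoning does not require a parametric outcome equation, as the next result confirms.

\begin{theorem}\label{th:np}
Let Assumptions~1--4 hold in case (N). Suppose that $T\geq3$, $\varepsilon\in(0,1]$ and $T\varepsilon^2\geq\ln T$. Let $\Theta_\varepsilon\subset\Theta$ be an $\varepsilon$-net with $\ln|\Theta_\varepsilon|\leq T\varepsilon^2$, and let $\B_\varepsilon\subset\B$ be an $\varepsilon$-net of minimal size. Let $(\tilde\theta_T,\tilde\beta_T)$ maximize $\ell_T$ over $\Theta_\varepsilon^d\times\B_\varepsilon$. Every identified $\beta_*\in\B$ has a neighborhood $\N$ in $\B$ such that
\[
\sup_{\theta\in\Theta^d,\ \beta\in\N}\E D(\tilde\theta_T,\theta)^2\leq C\varepsilon^2,
\]
where $C$ and $\N$ do not depend on $T$ or $\varepsilon$.
\end{theorem}

\begin{proof}
We use the finite-net argument of \citet{BC91}. The number $M$ of points in the net satisfies $\ln M\leq CT\varepsilon^2$. Let $\tilde\Lambda$ and $\tilde\rho$ be the values of $\Lambda$ and $\rho$ at the estimator. Summing the bound of Lemma~\ref{lem:aff} over the net gives $\E[\tilde\Lambda^{1/4}e^{cT\tilde\rho^2}]\leq CM$. By Jensen's inequality,
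\[
cT\,\E\tilde\rho^2\leq\ln(CM)-\tfrac14\E\ln\tilde\Lambda .
\]
Choose a point of the net whose components are within $\varepsilon$ of the true ones, and let $\Lambda^\circ$ be its likelihood ratio. Then $\tilde\Lambda\geq q^2\Lambda^\circ$.

The Kullback--Leibler divergence $-\E\ln\Lambda^\circ$ can only increase if the regimes are observed. With observed regimes, each transition contributes at most $C\varepsilon^2$. Each response with $t\geq2$ also contributes at most $C\varepsilon^2$, because the regime densities are bounded below and $X_t$ has a bounded density. The first response contributes at most $C$. Hence $-\E\ln\tilde\Lambda\leq CT\varepsilon^2$, and the result follows.
\end{proof}

For a H\"older ball of smoothness $a$, Theorem~\ref{th:np} gives the rate $T^{-a/(2a+3)}$. If the densities do not depend on $X_t$, it gives $T^{-a/(2a+1)}$. These are the usual rates for estimating a single conditional or unconditional density. No linear independence of the regime densities is required.

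\subsection{Discussion on the Identifiability Condition}\label{sec:id}

We now verify (I1) and (I2) for the standard links. The use of complex poles in the logistic case of part (a) is familiar from work on neural networks \citep{Fefferman94}.

\begin{lemma}\label{lem:id}
(a) Let $d=2$ and $\Gamma_1(b;z)=G(\alpha+\lambda z)$, where $b=(\alpha,\lambda)$ and $G$ is the logistic or standard normal distribution function. Then $\beta$ is relevant if and only if both slopes are nonzero and $b_1\neq\pm b_2$. Every relevant $\beta$ is identified.

(b) Let $d\geq3$ and let $\Gamma$ be given by (\ref{logit}). If the slopes $\lambda_{sj}$, $s\in\Sset$, $j<d$, are linearly independent over the rationals, then $\beta$ is relevant and identified.
\end{lemma}

\begin{proof}
(a) Take finitely many distinct pairs $(\alpha_i,\lambda_i)$ with $\lambda_i>0$, and suppose that
\[
u_0+\sum_i\big\{u_iG(\alpha_i+\lambda_iz)+(v_i+w_iz)G'(\alpha_i+\lambda_iz)\big\}=0
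\]
on $\Z$, with real coefficients. We show that all coefficients vanish. The identity extends to complex $z$ by analyticity.

In the logistic case, choose $i$ with the largest $\lambda_i$. The point $z_i=(-\alpha_i+\mathrm{i}\pi)/\lambda_i$ is not a pole of any other summand. Absence of a double pole requires $v_i+w_iz_i=0$. Since $z_i$ is not real, $v_i=w_i=0$. Absence of a simple pole then gives $u_i=0$. Remove this summand and repeat.

In the normal case, differentiation gives $\sum_iP_i(z)G'(\alpha_i+\lambda_iz)=0$, where
\[
P_i(z)=u_i\lambda_i+w_i-\lambda_i(\alpha_i+\lambda_iz)(v_i+w_iz).
\]
The ratio of any two of these Gaussian functions tends to zero or infinity at least exponentially fast as $z\to\infty$. Hence every $P_i$ vanishes, which gives $w_i=v_i=u_i=0$. In both cases, $u_0=0$ as well.

Since $G(-x)=1-G(x)$, this independence gives the stated criterion for relevance, and also (I2). For (I1), note that
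\[
\xi Q_\beta(z)m=m_2+(m_1-m_2)\sum_s\xi(s)G(\alpha_s+\lambda_sz)
\]
involves both rows with nonzero coefficients. The two rows of $\beta'$ must therefore equal $b_1$ and $b_2$ up to order and sign.

(b) Put $x_{sj}:=e^{\alpha_{sj}+\lambda_{sj}z}$. Functions of the form $z^ne^{\lambda z}$ with distinct $(n,\lambda)$ are linearly independent. Thus $z$ and the $x_{sj}$ may be treated as independent variables in any rational identity. Write
\[
\Gamma(b_s;z)m=\frac{M_s}{N_s},\qquad N_s:=1+\sum_{j<d}x_{sj},\qquad M_s:=m_d+\sum_{j<d}m_jx_{sj}.
\]
A linear relation among (\ref{basis}) has the form $u_0+\sum_sL_s/N_s=0$, where $L_s$ is a linear form in $(x_{sj})_{j<d}$. Setting all variables to zero gives $u_0=0$. Setting those outside row $s$ to zero then gives $L_s=0$. So $\beta$ is relevant.

For (I2), the derivative of $M_s/N_s$ in the direction $v_s=(\dot\alpha_j,\dot\lambda_j)_{j<d}$ is
\[
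\frac{\dot M_s}{N_s}-\frac{M_s\dot N_s}{N_s^2},\qquad \dot N_s=\sum_{j<d}(\dot\alpha_j+\dot\lambda_jz)x_{sj}.
\]
In a relation of the kind considered in (I2), no other term has $N_s^2$ in its denominator. The irreducible polynomial $N_s$ must therefore divide $M_s\dot N_s$. It does not divide $M_s$, because $m$ is nonconstant. Hence $\dot N_s$ equals $N_s$ times a polynomial in $z$. Setting the $x_{sj}$ to zero shows that this polynomial vanishes, so $v_s=0$.

For (I1), suppose that
\begin{equation}\label{rational}
\sum_s\xi(s)M_s/N_s=\sum_r\xi'(r)M'_r/N'_r .
\end{equation}
Extend the $\lambda_{sj}$ to a basis of the rational span of all slopes in $\beta$ and $\beta'$. Divide this basis by an integer $n$ such that every slope becomes an integer combination of its elements. The corresponding exponential functions are independent variables, and they include $y_{sj}:=e^{\lambda_{sj}z/n}$. All numerators and denominators in (\ref{rational}) are Laurent polynomials in these variables. The ring of such polynomials over $\mathbb{C}$ has unique factorization.

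Now $N_s=1+\sum_{j<d}e^{\alpha_{sj}}y_{sj}^n$. As a polynomial in $y_{s1}$, its constant term is a square-free polynomial in the other variables, and is nonconstant because $d\geq3$. By Eisenstein's criterion, $N_s$ is prime. It does not divide $M_s$, by comparison of degrees and coefficients, nor any $N_{s'}$ with $s'\neq s$. Since $\xi(s)>0$, (\ref{rational}) implies that $N_s$ divides $N'_r$ for some $r=r(s)$.

The Newton polytope of a Laurent polynomial is the convex hull of its exponent vectors. The polytope of a product is the Minkowski sum of those of its factors. The polytope of $N_s$ is a $(d-1)$-dimensional simplex, whereas $N'_r$ has at most $d$ terms. The polytope of $N'_r$ is therefore also a $(d-1)$-dimensional simplex, parallel to the coordinate space of row $s$. These spaces differ across $s$, so $s\mapsto r(s)$ is a permutation.

Every Minkowski summand of a simplex is a point or a positively homothetic copy of it \citep[Section~15.1]{Grunbaum03}. Consequently, up to a monomial factor,
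\[
N'_r=1+\sum_{j<d}k_jy_{sj}^{n'}
\]
for a positive integer $n'$ and constants $k_j>0$. Since $N_s$ divides this polynomial, their gradients are proportional on $\{N_s=0\}$. Thus $(y_{s1}/y_{s2})^{n'-n}$ is constant on the part of this set where all coordinates are nonzero. But $y_{s1}/y_{s2}$ takes infinitely many values there, so $n'=n$. Divisibility then gives $k_j=e^{\alpha_{sj}}$. The $d$ terms of $N'_r$ are thus a common multiple of those of $N_s$, in some order. This means that $b'_{r(s)}=b_s^{\tau_s}$ for a permutation $\tau_s$, which proves (I1).
\end{proof}

For two regimes, Lemma~\ref{lem:id} and compactness make Theorems~\ref{th:ml} and~\ref{th:np} uniform over the whole of $\Theta^d\times\B$. For the multinomial logit with $d\geq3$, the union of the neighborhoods $\N$ is a relatively open subset of $\B$ whose complement in $\B$ has Lebesgue measure zero. The theorems hold uniformly over $\theta$ and over true coefficients in any compact part of this subset. In both cases, the likelihood is maximized globally, without prior knowledge of $\beta_*$.

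\subsection{Discussion on the Main Theorem}

Theorem~\ref{th:ml} uses the covariate $Z_t$ and the form of the link. The next result shows that neither can be dispensed with. Call an estimator \emph{order-blind} if it is a symmetric function of the pairs $(Y_t,W_t)$, $1\leq t\leq T$. The mixture QML estimator of \citet{PPS25} is of this kind.

\begin{theorem}\label{th:lower}
Let $Y_t=\mu_{S_t}+U_t$, with $U_t$ standard normal and $\mu\in[-1,1]^d$. Let $V_t$ be uniform on $\Z\times\W$ and independent of the past, and let $\Gamma$ be given by (\ref{logit}). Worst cases below are taken over $\mu$, over $\xi_0$, and over the indicated transition functions. For all sufficiently large $T$:

(a) If $\beta$ ranges over a fixed nonempty open set, every order-blind estimator has worst-case risk $\E D(\hat\mu,\mu)\geq cT^{-1/(4d-2)}$.

(b) If the transition function ranges over all continuous functions in a fixed uniform neighborhood of some $Q_\beta$, every estimator has worst-case risk $\E D(\hat\mu,\mu)\geq cT^{-1/4}$.

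The constant $c$ depends on the open set or the neighborhood.
\end{theorem}

\begin{proof}
In each part, we construct two DGPs with means $am$ and $am'$, where $D(m,m')>0$ is fixed and $a$ is small. If the laws of the data available to the estimator are within $1/2$ in total variation, the standard two-point argument gives a risk of at least $ca$.

(a) The regimes form a homogeneous chain with transition matrix $P=\E Q_\beta(Z_0)$. The Jacobian of the first $d-1$ entries of a row of $P$ with respect to its intercepts is an expected multinomial covariance matrix, and is nonsingular. So $P$ ranges over an open set of stochastic matrices. The same is true of its invariant distribution $\vartheta$, since any nearby $\vartheta'$ is invariant for $P+\mathbf{1}(\vartheta'-\vartheta'P)$. Here $\mathbf{1}$ is a column of ones.

Fix such a $\vartheta$ and a vector $m$ with distinct entries. The map from $(\vartheta,m)$ to the moments $\sum_s\vartheta_sm_s^j$, $1\leq j\leq2d-1$, has a nonsingular Jacobian, by the confluent Vandermonde formula. Varying only the last moment yields a nearby $(\vartheta',m')$ with the same first $2d-2$ moments. We have $D(m,m')>0$, because otherwise $m'=m$ and the first $d-1$ moments would force $\vartheta'=\vartheta$. Start the two chains from $\vartheta$ and $\vartheta'$.

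Let $\varphi$ be the standard normal density. By Taylor's theorem in $a$, the two marginal densities of $Y_t$ differ by at most $Ca^{2d-1}e^{C|y|}\varphi(y)$. Each is at least $ce^{-C|y|}\varphi(y)$. Their $\chi^2$-divergence is thus at most $Ca^{4d-2}$, as in \citet{HK18} and \citet{WY20}. Independent samples of size $T$ from them are therefore within $C\sqrt Ta^{2d-1}$ in total variation.

It remains to compare dependent and independent samples; see \citet{HNW24} for related comparisons. An order-blind estimator is unaffected by randomly shuffling the sample, and the $W_t$ are uninformative. The law of the shuffled responses given the regimes depends only on the vector $n$ of regime counts. Suppose that $k$ of the $n_i$ observations in regime $i$ are moved to regime $j$, and put $x:=\exp\{a^2(m_i-m_j)^2\}-1$. For these $n_i$ observations in random order, the $\chi^2$-divergence of the new law from the old is
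\[
\E(1+x)^{|A\cap A'|}-1\leq(1+kx/n_i)^k-1\leq e^{k^2x/n_i}-1 .
\]
Here $A,A'$ are independent uniform $k$-subsets of $\{1,\dots,n_i\}$. The first inequality follows by expanding in powers of $x$, since a given $l$-set lies in $A'$ with probability at most $(k/n_i)^l$. The move thus changes the shuffled law by at most $Cka/\sqrt{n_i}$ in total variation.

Now let $n$ be the counts of the chain, and let $\tilde n$ be independent multinomial counts with the same mean. The chain is geometrically ergodic, so both have variance $O(T)$. Hence $\E|n-\tilde n|\leq C\sqrt T$, and all counts exceed $cT$ except with probability $C/T$. We can pass from $n$ to $\tilde n$ in at most $d-1$ moves, keeping each count between its initial and final values. The shuffled sample is therefore within $C(a+1/T)$ of an independent sample from its marginal distribution. The same holds for the second DGP. Take $a$ to be a small multiple of $T^{-1/(4d-2)}$.

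(b) Let $m$ be nonconstant with $m_d=0$, let $e=(0,\dots,0,1)$, and let $\xi_0$ have positive entries. Write $Q=Q_\beta$. For a small fixed $\epsilon>0$, define
\[
Q'(z):=Q(z)+\epsilon\mathbf{1}\{eQ(z)-e\},\qquad m':=\frac{m}{1+\epsilon},\qquad \xi'_0:=(1+\epsilon)\xi_0-\epsilon e .
\]
Then $Q'$ lies in the given neighborhood and has entries at least $q/2$. Let $\nu_t$ and $\nu'_t$ be the distributions of $S_t$ given the covariates alone. By induction, $\nu'_t=(1+\epsilon)\nu_t-\epsilon e$, so $\nu'_tm'=\nu_tm$.

We compare both DGPs with a common reference law, under which the $Y_t$ are conditionally independent and normal with means $a\nu_tm$ and variance one. For the first DGP,
\[
\|\bar\xi_{t+1}-\nu_{t+1}\|_1\leq(1-q/2)\big(\|\bar\xi_t-\nu_t\|_1+\|\xi_t-\bar\xi_t\|_1\big).
\]
Together with (\ref{update}), this gives $\E\|\bar\xi_t-\nu_t\|_1^2\leq Ca^2$. Put $u_i:=a(m_i-\nu_tm)$. The $\chi^2$-divergence of $p_t$ from the reference density is
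\[
\sum_{i,j}\bar\xi_t(i)\bar\xi_t(j)e^{u_iu_j}-1\leq a^2\{(\bar\xi_t-\nu_t)m\}^2+Ca^4 .
\]
By the chain rule, the Kullback--Leibler divergence of the whole sample from the reference law is at most $CTa^4$. The same argument applies to the second DGP. Apply Pinsker's inequality and take $a$ to be a small multiple of $T^{-1/4}$.
\end{proof}

Theorem~\ref{th:lower} is compatible with the consistency result of \citet{PPS25}, which concerns a fixed DGP and needs no model for the transitions. Together, the results describe a trade-off. The mixture estimator is robust to the transition mechanism, but cannot exploit it when regimes are close. ML attains the observed-regime rate, but relies on the link. Some restriction like Assumption~3 is also unavoidable, since the logit model with zero slopes and identical rows is an ordinary mixture.

Two features of the set-up in \citet{PPS25} are not covered by Theorem~\ref{th:ml}. One is unbounded covariates. The other is correlation between $Z_t$ and $U_t$ that makes $Z_t$ informative about $S_t$ given the observed history. In that case, the filter $\xi_t$ depends on $Z_t$, and Theorem~\ref{th:ineq} does not apply directly.

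\section{Numerical Examples}\label{sec:num}

The following illustrations are exact calculations. Let $d=2$, and let the odds of entering regime~1 be $3^{z+1}$ from regime~1 and $3^{z-1}$ from regime~2. The transition probabilities at three values of the covariate are:
\begin{center}
\begin{tabular}{lccc}\hline\hline
 & $z=-1$ & $z=0$ & $z=1$\\\hline
From regime 1 to regime 1 & 0.50 & 0.75 & 0.90\\
From regime 2 to regime 1 & 0.10 & 0.25 & 0.50\\\hline
\end{tabular}
\end{center}
Fix the history and $W_t$. Let $p^{(z)}$ be the predictive density when $Z_{t-1}=z$, and let $g_1,g_2$ be the regime densities. Whatever the value of the filter,
\[
g_1=\tfrac54p^{(-1)}-4p^{(0)}+\tfrac{15}4p^{(1)},\qquad
g_2=\tfrac{15}4p^{(-1)}-4p^{(0)}+\tfrac54p^{(1)}.
\]
The coefficients do not involve the distance between $g_1$ and $g_2$. They sum to one, so coefficients computed from a wrong $\beta$ produce an error proportional to $g_1-g_2$. Their size also shows that the constant factor lost by not observing the regimes need not be small.

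In the simulations of \citet{PPS25}, the log-odds of remaining in regimes 1 and 2 are $2+z/2$ and $2-z/2$. In our notation, $b_1=(2,1/2)$ and $b_2=(-2,1/2)$, which satisfy Lemma~\ref{lem:id}(a). If their Gaussian covariates are replaced by covariates satisfying Assumption~1, Theorem~\ref{th:ml} applies to this transition function. It then covers their autoregression with coefficient $0.9$, for which they find substantial bias in the mixture estimator.

Finally, the rates can be expressed as sample sizes. At the rate of Theorem~\ref{th:ml}, halving the worst-case error takes four times as many observations, for any $d$. At the rate in Theorem~\ref{th:lower}(a), the factor is $64$ for two regimes, $1{,}024$ for three, and $16{,}384$ for four.

\section{Conclusion}\label{sec:concl}

We have studied regime-switching models whose transition probabilities depend on a bounded, weakly exogenous covariate through a known link. Under a rank condition and an identifiability condition on that link, the outcome parameters can be estimated at the rate available with observed regimes, however close the regimes are. The identifiability condition follows from the rank condition for two-regime logit and probit models, and holds for almost all multinomial logit coefficients. In the parametric case, ordinary ML attains this rate. In the Gaussian location model, estimators that discard the ordering and the transition covariate are polynomially slower in the worst case.

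Two questions remain open. One is whether the uniform rate survives when the transition covariate is endogenous and is modeled jointly with the response. The other is the limit distribution of the ML estimator when $\sqrt T\delta(\theta)$ stays bounded, which would turn Corollary~\ref{cor:lr} into uniformly valid inference with explicit critical values.

\end{document}
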